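\documentclass[11pt,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1.2in]{geometry}
\usepackage{tcolorbox}

\begin{document}

\title{Paying Off Debts: A Short Proof of the FPTAS for Leximin Division of Electricity on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the FPTAS for Leximin Division of Electricity on Trees}
\institute{}
\maketitle

\begin{abstract}
When a power station cannot serve all households at once, they must take turns. Hartman, Baghel and Segal-Halevi proved that, if the network is a tree and a household's utility is its total connection time, then there is a Fully Polynomial-Time Approximation Scheme (FPTAS) for leximin. Here, the utility vector returned must be leximin-preferred over $1-\epsilon$ times every feasible utility vector. Their proof combines an ellipsoid-based reduction with an approximation scheme for a knapsack problem.

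We give a short, self-contained proof of the same theorem. The algorithm keeps an integer debt for each household, and gives a time slot to any feasible group whose total debt reaches a threshold. The analysis consists of one counting argument and one recurrence, and uses neither linear programming nor value rounding. For $n$ households, the algorithm takes $O(n^4/\epsilon^3)$ arithmetic operations.
\end{abstract}

\section{Introduction}

An electricity provider facing a shortage has to decide who is connected at each moment. It cannot exceed the supply, and it can serve a household only through a path of connected households leading to the power station. A natural goal under these constraints is a \emph{leximin} schedule: one that makes the shortest connection time as long as possible, and breaks ties by the second-shortest, and so on.

Hartman, Baghel and Segal-Halevi~\cite{wired} showed that finding such a schedule is NP-hard. Their main theorem is an FPTAS for tree networks. Its proof, the only earlier one we know of, rests on a general reduction from leximin to weighted-utilitarian optimization~\cite{reduction}. That reduction solves $n$ successive programs, each through a binary search, a linearization, and the ellipsoid method applied to the dual with an approximate separation oracle. The oracle is an FPTAS for a knapsack problem on the tree, obtained by value rounding and dynamic programming.

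How much of this machinery does the theorem need? We show that a dynamic program and a counting argument suffice.

\paragraph{Contributions.}
We prove the main theorem of~\cite{wired}, in the same model and with the same definition of approximation (Theorem~\ref{thm:main}). The proof relies on no outside result. It makes two simplifications.

First, \emph{only one level of the leximin order is needed}. The definition compares the output with $1-\epsilon$ times a feasible utility vector, and a lexicographic comparison ends at the first strict inequality. So, after deleting the households that can never be served, it suffices to win strictly in the smallest coordinate.

Second, \emph{this level can be handled with small integers}. We repeatedly add one unit to the debt owed to each household, and serve feasible groups whose total debt is large. A quadratic potential shows that the resulting schedule is nearly egalitarian-optimal (Lemma~\ref{lem:debts}). There is no need to search for the optimal value. Since the debts are small integers, each group is found exactly, by a one-line recurrence (Lemma~\ref{lem:knapsack}), so no knapsack approximation scheme is needed either.

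\subsection{Related Work}

\paragraph{Electricity division:}
The model, the theorem and the use of a knapsack subproblem are from~\cite{wired}. Without network constraints, Baghel, Ravsky and Segal-Halevi~\cite{kbp} build schedules of equal-length slots by packing every household into $k$ bins. Our schedules also have equal-length slots.

\paragraph{From fairness to weighted sums:}
Kawase and Sumita~\cite{ks} reduce egalitarian to utilitarian optimization for lotteries over allocations of goods. Hartman, Aumann, Hassidim and Segal-Halevi~\cite{reduction} extend this to leximin and to general lotteries. Their reduction preserves the approximation factor exactly, even when it equals $1$. We do not reprove that result, as an FPTAS can afford a small loss. The egalitarian problem is also a fractional covering problem, to which the exponential-weight methods of Plotkin, Shmoys and Tardos~\cite{pst} and Young~\cite{young} apply. Such weights would have to be rounded before being passed to a knapsack table.

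\paragraph{Queues and debts:}
Serving a set with a large total backlog, and analyzing this rule with a quadratic potential, is the idea behind the max-weight scheduling of Tassiulas and Ephremides~\cite{te}; see Neely~\cite{neely} for an analysis without probabilistic assumptions. Awerbuch and Leighton~\cite{al} use queues in a similar way to approximate multicommodity flows. We borrow the word ``debt'' from Hou, Borkar and Kumar~\cite{hbk}. Algorithm~\ref{alg:debts} is a threshold version of this idea.

\paragraph{Knapsack on trees:}
Dynamic programming along a depth-first order is due to Johnson and Niemi~\cite{jn}; see also Cho and Shaw~\cite{cs}. Lemma~\ref{lem:knapsack} is a form of their technique, and we claim no novelty for it.

\section{Model}\label{sec:model}

We recall the setting of~\cite{wired}. There is a set $N=\{1,\ldots,n\}$ of agents (households), with demands $d_i>0$, and a power station $s$ with supply $S$. The network is a graph $G$ on $N\cup\{s\}$. Throughout, $G$ is a tree rooted at $s$, and $p(i)$ is the parent of agent $i$. For a vector $\mathbf{x}\in\mathbb{R}^n$ and a set $C\subseteq N$, we write $x_C:=\sum_{i\in C}x_i$. In statements about running time, the input numbers are rationals given in binary.

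\paragraph{Configurations.}
A set $C\subseteq N$ is a \emph{feasible configuration} if it meets two conditions:
\begin{itemize}
\item Demand Constraint: $d_C\le S$.
\item Geographic Constraint: $C\cup\{s\}$ induces a connected subgraph. Equivalently, $p(i)\in C\cup\{s\}$ for all $i\in C$.
\end{itemize}
We call an agent \emph{reachable} if it belongs to some feasible configuration. This holds exactly when the agents on its path to $s$, itself included, have total demand at most $S$.

\paragraph{Solutions.}
An \emph{allocation} $\mathbf{A}=(A_1,\ldots,A_n)$ gives each agent a finite union $A_i$ of subintervals of $[0,1]$. It is \emph{feasible} if, at each time $t$, the set $\mathbf{A}(t):=\{i: t\in A_i\}$ is a feasible configuration.\footnote{In~\cite{wired} the condition is imposed on the set of agents connected throughout an interval. In a tree, an intersection of feasible configurations is feasible, so the two formulations agree, except possibly at finitely many endpoints, which do not affect utilities.}

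\paragraph{Utilities.}
The utility $u_i(\mathbf{A})$ is the total length of $A_i$, and $\mathbf{u}(\mathbf{A})$ is the vector of all $n$ utilities.

\subsection{Fairness Measurements}

\paragraph{Leximin Order.}
Let $\mathbf{x}^{\uparrow}$ be the non-decreasing rearrangement of $\mathbf{x}$. We write $\mathbf{x}\succeq\mathbf{y}$, and say that $\mathbf{x}$ is \emph{leximin-preferred} over $\mathbf{y}$, if $\mathbf{x}^{\uparrow}=\mathbf{y}^{\uparrow}$ or $\mathbf{x}^{\uparrow}$ is larger in the first coordinate where the two differ.

\paragraph{Leximin Approximation.}
As in~\cite{wired,reduction}, a feasible allocation $\mathbf{A}$ is an \emph{$\alpha$-leximin-approximation} if $\mathbf{u}(\mathbf{A})\succeq\alpha\cdot\mathbf{u}(\mathbf{B})$ for every feasible allocation $\mathbf{B}$. An \emph{FPTAS for leximin} takes an instance and $\epsilon\in(0,1)$, and finds a $(1-\epsilon)$-leximin-approximation in time polynomial in the input size and $1/\epsilon$.

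\paragraph{Example.}
Let $S=2$. Agents $1,2,3$ are children of $s$ with demand $1$, and agent $4$ is a child of agent $1$ with demand $2$. Agent $4$ is unreachable, and at most two of the others can be connected at once. The best sorted utility vector is $(0,\frac23,\frac23,\frac23)$, attained by rotating the three pairs. Hence every feasible allocation that gives each of $1,2,3$ more than $0.6$ is a $0.9$-leximin-approximation.

\section{An FPTAS for Leximin in Tree Networks}\label{sec:fptas}

We first assume that $n\ge1$ and that all agents are reachable; the proof of Theorem~\ref{thm:main} removes this assumption. The algorithm accesses the demands and the network only through the following problem, which we solve in Section~\ref{sec:knapsack}.

\begin{tcolorbox}[left=2pt,right=2pt,colback=gray!5,colframe=gray!60,colbacktitle=gray!20,coltitle=black,title=\textbf{(*) Threshold Geographic Knapsack}]
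\textbf{Input:} Integers $v_1,\ldots,v_n\ge0$ and an integer threshold $M\ge1$.
\tcblower
\textbf{Output:} A feasible configuration $C$ with $v_C\ge M$, or a report that none exists.
\end{tcolorbox}

\subsection{Scheduling by Debts}

In Algorithm~\ref{alg:debts}, the \emph{debt} $v_i$ is the number of time slots currently owed to agent $i$. Each round promises everyone one more slot. The length of a slot is fixed only at the end.

\begin{algorithm}[ht]
\caption{Scheduling by Debts}\label{alg:debts}
\DontPrintSemicolon
\KwIn{An instance with $n\ge1$ agents, all reachable, and $\epsilon\in(0,1)$.}
Let $q:=\lceil 2/\epsilon\rceil$ and $M:=qn$. Set $v_i:=0$ for all $i\in N$.\;
\For{$qM$ rounds}{
  \emph{Raise:} set $v_i:=v_i+1$ for all $i\in N$.\;
  \While{there is a feasible configuration $C$ with $v_C\ge M$}{
    \emph{Serve:} create a new slot for $C$, and set $v_i:=\max\{v_i-1,0\}$ for all $i\in C$.\;
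  }
}
Let $T$ be the number of slots. Partition $[0,1]$ into $T$ equal intervals, one per slot.\;
\Return the allocation $\mathbf{A}$ that connects each slot's configuration during its interval.\;
\end{algorithm}

\begin{lemma}\label{lem:debts}
If all agents are reachable, then Algorithm~\ref{alg:debts} solves $O(n^2/\epsilon^2)$ instances of (*) and returns a feasible allocation $\mathbf{A}$ such that, for every feasible allocation $\mathbf{B}$,
\[
\min_{i\in N}u_i(\mathbf{A})>(1-\epsilon)\min_{i\in N}u_i(\mathbf{B}).
\]
\end{lemma}

\begin{proof}
The raises add $nqM$ to $v_N$ in total, and each service subtracts at least $1$. So the algorithm halts with $T\le nqM$, having solved $T+qM=O(n^2/\epsilon^2)$ instances of (*). At the start and at the end of every round,
\begin{equation}\label{eq:small}
v_C<M\qquad\text{for every feasible configuration }C.
\end{equation}

\paragraph{Every agent gets many slots.}
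Each agent lies in a feasible configuration, so by~\eqref{eq:small} its final debt is less than $M$. Its debt was raised $qM$ times, so it is served in more than $(q-1)M$ slots. In particular $T\ge1$, and $\mathbf{A}$ is well defined and feasible.

\paragraph{There are few slots in total.}
Fix a feasible allocation $\mathbf{B}$, and let $r:=\min_i u_i(\mathbf{B})\in[0,1]$. Just before a raise, averaging~\eqref{eq:small} over the configurations of $\mathbf{B}$ gives
\begin{equation}\label{eq:average}
r\,v_N\le\sum_{i\in N}v_i\,u_i(\mathbf{B})=\int_0^1 v_{\mathbf{B}(t)}\,dt\le M.
\end{equation}
Consider the potential $\Phi:=\sum_{i\in N}v_i(v_i+1)/2$. In terms of the debts just before the step, a raise increases $\Phi$ by exactly $v_N+n$, and serving $C$ decreases it by exactly $v_C$. Thus each raise increases $r\Phi$ by at most $M+n$, by~\eqref{eq:average}, and each service decreases $r\Phi$ by at least $rM$. Since $\Phi$ starts at $0$ and is never negative, $T\cdot rM\le qM\cdot(M+n)$. Dividing by $M$ and using $qn=M$, we get
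\[
rT\le(q+1)M.
\]
The two counts together show that every agent $i$ has
\[
u_i(\mathbf{A})>\frac{(q-1)M}{T}\ge\frac{q-1}{q+1}\,r\ge(1-\epsilon)\,r,
\]
where the last step uses $q\ge2/\epsilon$. \qed
\end{proof}

\subsection{Geographic Knapsack}\label{sec:knapsack}

To solve (*), we scan the tree in depth-first order, as in~\cite{jn,cs}. At each agent, we either take the agent or skip its entire subtree.

\begin{lemma}\label{lem:knapsack}
When $G$ is a tree, problem (*) can be solved with $O(nM)$ arithmetic operations.
\end{lemma}

\begin{proof}
Number the vertices in depth-first preorder, with $s=0$. Then $p(i)<i$, and the subtree rooted at $i$ is an interval $\{i,\ldots,e(i)-1\}$, where $i<e(i)\le n+1$. For $1\le i\le n+1$, call a set $C$ \emph{$i$-closed} if $C\subseteq\{i,\ldots,n\}$ and every $k\in C$ has $p(k)\in C$ or $p(k)<i$. The $1$-closed sets are exactly those satisfying the geographic constraint. For $i\le n$, the $i$-closed sets are of two kinds.
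\begin{itemize}
\item Those containing $i$ are exactly the sets $\{i\}\cup C'$ where $C'$ is $(i+1)$-closed. This follows directly from the definition, since $p(i)<i$.
\item Those not containing $i$ are exactly the $e(i)$-closed sets. Indeed, an $i$-closed set that contains a descendant of $i$ also contains $i$, by following parents. So an $i$-closed set without $i$ lies in $\{e(i),\ldots,n\}$. For $k$ in this range, $p(k)$ is outside the subtree of $i$, so the conditions $p(k)<i$ and $p(k)<e(i)$ coincide.
\end{itemize}
For $0\le j\le M$, let $F(i,j)$ be the least demand $d_C$ of an $i$-closed set with $v_C\ge j$, or $\infty$ if there is no such set. Then $F(n+1,0)=0$ and $F(n+1,j)=\infty$ for $j>0$, and the two cases give
\[
F(i,j)=\min\bigl\{\,d_i+F(i+1,\max\{j-v_i,0\}),\ \ F(e(i),j)\,\bigr\}.
\]
Fill the table for $i=n,\ldots,1$, with $O(1)$ operations per entry. The required configuration exists if and only if $F(1,M)\le S$, and in that case we recover it by following the minimizing choices from $F(1,M)$. \qed
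\end{proof}

We can now prove the main theorem of~\cite{wired}.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, for any tree network, any demands and supply, and any $\epsilon\in(0,1)$, a $(1-\epsilon)$-leximin-approximation can be computed with $O(n^4/\epsilon^3)$ arithmetic operations on numbers of polynomial bit length. In particular, there is an FPTAS for leximin on tree networks.
\end{theorem}

\begin{proof}
Find the unreachable agents by summing demands along the paths from $s$, and let $z$ be their number. They have utility $0$ in every feasible allocation, so if $z=n$ we return the empty allocation. Otherwise, delete them. What remains is a tree rooted at $s$ with the same feasible configurations. Run Algorithm~\ref{alg:debts} on it to obtain $\mathbf{A}$, and give the deleted agents nothing.

Let $\mathbf{B}$ be any feasible allocation. Both $\mathbf{u}(\mathbf{A})^{\uparrow}$ and $(1-\epsilon)\,\mathbf{u}(\mathbf{B})^{\uparrow}$ begin with $z$ zeros. In each, the next coordinate is the minimum over the reachable agents, and by Lemma~\ref{lem:debts} it is strictly larger in the first vector. Hence $\mathbf{u}(\mathbf{A})\succeq(1-\epsilon)\,\mathbf{u}(\mathbf{B})$.

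By Lemma~\ref{lem:knapsack}, each of the $O(n^2/\epsilon^2)$ instances of (*) takes $O(nM)=O(n^2/\epsilon)$ operations, and this dominates the remaining work. Every finite number computed is a sum of at most $n$ demands, an integer of magnitude $O(n^2/\epsilon^2)$, or a ratio of two such integers. \qed
\end{proof}

\section{Conclusion and Future Work}

The FPTAS for leximin division of electricity on trees follows from a debt-counting argument and the classical tree-knapsack recurrence. The proof suggests two questions.

\paragraph{Stronger Approximations.}
A $(1-\epsilon)$-leximin-approximation approximates the best minimum utility of the reachable agents within a factor of $1-\epsilon$. Conversely, as in the proof of Theorem~\ref{thm:main}, any strictly better approximation of this minimum is a $(1-\epsilon)$-leximin-approximation. So, under the definition of~\cite{wired}, an FPTAS for either objective is an FPTAS for the other, and the definition does not require the later coordinates to be close to optimal. Can every coordinate of the sorted leximin-optimal vector be approximated at once in polynomial time?

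\paragraph{Other Networks.}
The counting argument of Lemma~\ref{lem:debts} does not use the tree structure. It needs only a way to identify the reachable agents and to solve (*). For which other networks can both be done in time polynomial in the input size and $M$?

\end{document}
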